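# Rank Separations for Gomory–Chvátal Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct unsatisfiable CNF formulas in $N$ variables that need many rounds of Gomory–Chvátal (GC) cuts although they are easy by other measures. First, we give formulas of constant width and linear size that have constant Lovász–Schrijver (LS) rank and GC-rank $\Omega(N)$. This gap is optimal. Second, we give formulas of constant width and linear size that have constant rank even in the weakest matrix-cut system, $\mathrm{LS}_0$, and GC-rank $\Omega(N^{2/3})$. Third, we give formulas of width $O(\log N)$ that have tree-like GC refutations of polynomial size, with coefficients written in binary, and GC-rank $\Omega(N)$. For width six we obtain rank $\Omega(N/\log N)$. This answers a question of Buresh-Oppenheim, Galesi, Hoory, Magen and Pitassi: large GC-rank does not imply large tree-like GC-size.

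## 1 Introduction

A cutting planes procedure refutes a CNF formula by tightening its linear relaxation until no point is left. The *rank* of the formula is the number of rounds needed when every available cut is applied in each round. For GC cuts and for the matrix cuts $\mathrm{LS}_0$, LS and $\mathrm{LS}_+$, an unsatisfiable formula in $N$ variables has rank at most $N$ [3, 10].

Buresh-Oppenheim, Galesi, Hoory, Magen and Pitassi [4] showed that expanding formulas have linear rank in all four systems. They also compared the ranks with each other and with proof size. The pigeonhole principle on $n$ holes has LS-rank $\Omega(n)$, GC-rank $\Theta(\log n)$ and constant $\mathrm{LS}_+$-rank. The ordering principle on $n$ elements has GC-rank $\Omega(n)$ and polynomial-size dag-like GC refutations. Both have $\Theta(n^2)$ variables. They asked whether large GC-rank at least forces *tree-like* GC refutations to be large.

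In this paper we study how far these separations can be pushed when GC is the slow procedure.

### 1.1 Our Results and Context

The pigeonhole principle gives semidefinite cuts a logarithmic advantage over GC. We obtain the largest possible advantage, without using semidefiniteness.

**Result 1:** There are unsatisfiable CNFs of constant width, with $N$ variables and $O(N)$ clauses, that have LS-rank $O(1)$, GC-rank $\Omega(N)$ and $\mathrm{LS}_0$-rank $\Omega(N)$.

The closest earlier result that we know is the theorem of Oliveira and Pudlák [11] that GC does not p-simulate LS. It rests on the monotone complexity of bipartite matching, whose monotone depth is only about the square root of its number of variables. Our argument works directly with the polytope.

The refutation in Result 1 depends on the identity $x_ix_j=x_jx_i$, which $\mathrm{LS}_0$ cannot use. A polynomial gap remains without it.

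**Result 2:** There are unsatisfiable CNFs of constant width, with $N$ variables and $O(N)$ clauses, that have $\mathrm{LS}_0$-rank $O(1)$ and GC-rank $\Omega(N^{2/3})$.

Hirsch and Kojevnikov [9] proved that GC p-simulates $\mathrm{LS}_0$ with small coefficients. Result 2 shows that no simulation of $\mathrm{LS}_0$ by GC comes close to preserving rank. Its proof adapts an idea that Rothvoß and Sanità [13] used for polytopes with integer points: GC is slow to approach a hyperplane whose normal has no good short integer approximation. The widths in Results 1 and 2 are large constants, and Result 2 uses a bit string obtained by counting.

**Result 3:** There are unsatisfiable CNFs in $N$ variables that have tree-like GC refutations of size $N^{O(1)}$ and

1. width $O(\log N)$, $N^{O(1)}$ clauses and rank $\Omega(N)$; or
2. width at most $6$, $O(N)$ clauses and rank $\Omega(N/\log N)$.

Both kinds exist, and the rank bounds hold for GC, $\mathrm{LS}_0$, LS and $\mathrm{LS}_+$. The refutations use coefficients of $O(N)$ bits.

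Pitassi and Segerlind [12] proved that a tree-like matrix-cut refutation of size $s$ yields one of rank $O(\sqrt{N\log s})$. By Result 3, the analogue for GC fails already at polynomial size. Dadush and Tiwari [5] gave quasi-polynomial GC refutations of the Tseitin formulas, which have linear rank on expanders. Beame et al. [2] showed that tree-like GC refutations can be balanced in the stronger Stabbing Planes system.

Result 3 uses pebbling formulas composed with equality. These formulas, and the idea of packing many equalities into one number, come from de Rezende et al. [6], who gave short tree-like *semantic* refutations. Semantic inferences cannot in general be simulated efficiently by GC [8]. Our contribution is to perform these inferences by GC cuts without reusing a line.

Section 2 fixes definitions, and Section 3 contains the tools shared by the first two lower bounds. Sections 4, 5 and 6 prove Results 1, 2 and 3.

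## 2 Definitions and Background

We follow [4]. A clause becomes the inequality saying that its literals sum to at least $1$. These inequalities and the *bounds* $0\le x_i\le1$ define a polytope $P$. One round replaces $P$ by the following set $P'\subseteq P$.

- **GC:** the points satisfying $\langle a,x\rangle\le\lfloor\max_{y\in P}\langle a,y\rangle\rfloor$ for all $a\in\mathbb Z^N$.
- **$\mathrm{LS}_0$:** the set $\bigcap_i\operatorname{conv}\{x\in P:x_i\in\{0,1\}\}$.
- **LS:** the points satisfying every linear inequality that is a sum of multiples of $x_i^2-x_i$ and of products of an inequality valid for $P$ with $x_i$ or $1-x_i$.
- **$\mathrm{LS}_+$:** as for LS, with squares of affine forms also allowed in the sum.

The three matrix-cut operators are listed in order of increasing strength. We write $P^{(r)}$ for the result of $r$ rounds. The rank of an unsatisfiable formula is the least $r$ with $P^{(r)}=\emptyset$.

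A *GC cut* takes a nonnegative combination of inequalities in which the variables have integer coefficients, and rounds its constant term. A refutation derives $0\ge1$ from the clauses and bounds. It is *tree-like* if each derived line is used at most once. Its *size* is its length in binary.

**Fact 2.1** ([4])**.** A point of the cube satisfies a clause if two variables of the clause have value $\frac12$.

**Fact 2.2.** For $\mathrm{LS}_0$ and LS, and any set $I$ of at most $k$ variables, each point of $P^{(k)}$ is a convex combination of points of $P$ that are 0-1 on $I$.

To see this, apply the definition of $\mathrm{LS}_0$ once for each variable of $I$. A coordinate that is already $0$ or $1$ keeps its value in every later decomposition.

## 3 Tools for Rank Lower Bounds

### 3.1 A protection lemma

Call a point *half-integral* if it lies in $\{0,\frac12,1\}^N$. We use the following variant of [4, Lemma 3.1].

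**Lemma 3.1.** Let $p\in P$ be half-integral. Suppose that for every $a\in\mathbb Z^N$ with $\langle a,p\rangle\notin\mathbb Z$ there is a half-integral $q\in P$ with $\langle a,q\rangle>\langle a,p\rangle$. Then $p\in P'$ for GC.

*Proof.* If $\langle a,p\rangle$ is an integer, the cut for $a$ keeps $p$. Otherwise $\langle a,p\rangle+\frac12$ is an integer and is at most $\langle a,q\rangle$. ∎

### 3.2 An escape game

As is usual for Tseitin formulas, we keep a contradiction inside the large component of an expander. Here moving the contradiction may decrease $\langle a,x\rangle$, so we need to control the cost of each move.

Let $X$ be a simple $\Delta$-regular graph on $T$ vertices with edge-expansion at least $1$. Such graphs exist for a constant $\Delta$ and all large even $T$. Put $\kappa=1/(\Delta+2)$.

If $S$ is a set of at most $\kappa T$ vertices, then $X-S$ has a component $C(S)$ with more than $T/2$ vertices. Otherwise, applying expansion to every component would give $T-|S|\le\Delta|S|$. Enlarging $S$ can only shrink $C(S)$.

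Form $\hat X$ by replacing each vertex with two *twin nodes* and each edge with all four edges between the corresponding nodes. Orient these edges arbitrarily and call them *arcs*. Paths may ignore the orientation. For a function $f$ on arcs, $\partial f(v)$ is its sum over the arcs leaving $v$ minus its sum over those entering $v$. An arc is *inside* a set if both its ends belong to the set. Fix a node $t_0$.

**Definition 3.2.** A *state* is a triple $(S,F,t)$ such that $|S|\le\kappa T$, $t\in F$, and $F$ consists of all nodes over $C(S)$, except possibly the twin of $t$. Its *level* is $|S|$.

**Lemma 3.3 (Escape Lemma).** Let $(S,F,t)$ have level at most $\kappa T-2$. Let $U$ be a set of at most two nodes, and let $w$ give nonnegative weights to the arcs inside $F$. Then there are a state $(S',F',t')$ and a simple path $\pi$ in $F$ from $t$ to $t'$ such that

1. $|S'|\le|S|+2$ and $F'\subseteq F\setminus U$;
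2. $t'$ is the only node of $\pi$ in $F'$;
3. $w(\pi)\le w(\Gamma)$, where $\Gamma$ is the set of arcs inside $F\setminus F'$.

*Proof.* Obtain $S'$ by adding to $S$ the vertices under $U$. If $t$ lies over $C(S')$, take $t'=t$ and let $F'$ consist of the nodes of $F$ over $C(S')$.

Otherwise take a shortest path in $C(S)$ from the vertex under $t$ to $C(S')$, and lift it to a path starting at $t$. Both nodes over its last vertex are in $F$, so there are two choices for the last arc. Choose the lighter one and call its endpoint $t'$. Let $F'$ consist of all nodes over $C(S')$ except the twin of $t'$. Replacing the last arc by the other choice turns $\pi$ into a subset of $\Gamma$ without decreasing its weight. ∎

## 4 Separating GC and LS Ranks

The formula says that a flow has a source and no sink. The flow on each arc is a quadratic function of the variables.

Put $L=8\Delta$ and $K=L+1$. Each node $v$ has a variable $x_v$, and we write $\xi_v=2x_v-1$. Each arc $e$ has $2K$ variables, and $g_e$ denotes their sum minus $K$. For an arc $e$ with ends $u,v$, put $f_e=g_e-L\xi_u\xi_v$.

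**Definition 4.1.** The formula $\Phi_T$ asserts $\partial f(v)=[v=t_0]$ for every node $v$. This constraint has $k=1+2\Delta(2K+1)$ variables, and each assignment violating it is excluded by a clause of width $k$.

The formula has $N=\Theta(T)$ variables and $O(N)$ clauses.

**Theorem 4.2.** $\Phi_T$ has LS-rank at most $k+1$. Its GC-rank and $\mathrm{LS}_0$-rank both exceed $\lfloor\kappa T/2\rfloor$.

*Proof of the upper bound.* The constraint at $v$ reads $G_v=\xi_vH_v$, where
$$G_v=\partial g(v)-[v=t_0],\qquad H_v=L\sum_{v\to u}\xi_u-L\sum_{u\to v}\xi_u .$$
For a large constant $C$, its 0-1 solutions satisfy
$$G_v-H_v+C(1-x_v)\ge0,\qquad G_v+H_v+Cx_v\ge0 .$$
By Fact 2.2, both inequalities hold on $P^{(k)}$. Multiply them by $x_v$ and $1-x_v$ respectively and add. Modulo $x_v^2-x_v$ the result is $G_v-\xi_vH_v\ge0$. Since $\sum_vG_v=-1$ and $\sum_v\xi_vH_v=0$ identically, summing over $v$ gives $-1\ge0$. ∎

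For the lower bound, call a half-integral point a *position* for the state $(S,F,t)$ if the following hold.

- (a) $x_v=\frac12$ exactly when $v\in F$.
- (b) Every $f_e$ is in $\{-1,0,1\}$, and $\partial f(v)=[v=t_0]-[v=t]$ for all $v$.
- (c) An arc has $2K$ variables of value $\frac12$ if it is inside $F$, at least $2K-2$ if it has one end in $F$, and none otherwise.

The all-$\frac12$ point is a position of level $0$, with $t=t_0$. Every position lies in $P$. Indeed, Fact 2.1 applies to the clauses at $v$ if $v$ or a neighbor is in $F$. Otherwise the constraint at $v$ is fully assigned and holds by (b).

**Lemma 4.3.** Let $p$ be a position of level $\ell\le\kappa T-2$, and let $\mathcal Q$ be the set of positions of level at most $\ell+2$.

1. For every variable and every $a\in\mathbb R^N$, some $q\in\mathcal Q$ is 0-1 in that variable and has $\langle a,q\rangle\ge\langle a,p\rangle$.
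2. If $a\in\mathbb Z^N$ and $\langle a,p\rangle\notin\mathbb Z$, some $q\in\mathcal Q$ has $\langle a,q\rangle>\langle a,p\rangle$.

*Proof.* For $e$ inside $F$, let $A_e$ be the average of $a$ over the variables of $e$. Apply the Escape Lemma with $w_e=|A_e|$ and a set $U$ to be chosen below. Obtain $f'$ from $f$ by sending one unit along $\pi$. Since $f$ vanishes inside $F$, the flow $f'$ satisfies (b) for $t'$.

Given signs $\eta\in\{\pm1\}^{F\setminus F'}$, change $p$ into a random point $q$ as follows.

- Set $\xi_v=\eta_v$ for $v\in F\setminus F'$.
- On each arc with an end in $F$ and none in $F'$, give the $\frac12$-variables uniformly random 0-1 values subject to the flow being $f'_e$.
- On the last arc $e$ of $\pi$, if there is one, set a uniformly random pair of variables to $(1+f'_e)/2$.

The second step is possible. An arc of $\Gamma$ has $2K$ such variables, and their sum must change by an integer of absolute value at most $L+1=K$. Any other arc concerned has $2K$ or $2K-2$ of them, and their sum must change by $\pm L$. Thus $q$ is a position for $(S',F',t')$.

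For $v\in F$, let $E_v$ consist of $x_v$ and the $\frac12$-variables of $p$ on arcs joining $v$ to nodes outside $F$. Write
$$\langle a,q-p\rangle=R+\sum_{v\in F\setminus F'}R_v,$$
where $R_v$ is the contribution of $E_v$ and $R$ is that of the arcs inside $F$. By symmetry among the $\frac12$-variables of an arc, $\mathbb E[R_v\mid\eta]$ is a fixed multiple of $\eta_v$, and
$$\mathbb E[R\mid\eta]=L\sum_{e=uv\in\Gamma}A_e\eta_u\eta_v+\sum_{e\in\pi}A_ef'_e. \tag{4.1}$$

Since $\hat X$ has degree $2\Delta$, there is a matching $\mathcal M\subseteq\Gamma$ of weight at least $w(\Gamma)/(4\Delta)$. Choose $\eta$ uniformly subject to $A_e\eta_u\eta_v=|A_e|$ on $\mathcal M$. Each $\eta_v$ has mean zero, and so does $\eta_u\eta_v$ for every arc of $\Gamma\setminus\mathcal M$. Hence
$$\mathbb E\langle a,q-p\rangle\ge Lw(\mathcal M)-w(\pi)\ge w(\Gamma)\ge 0. \tag{4.2}$$

For part 1, let $U$ consist of the node of the given variable, or of the ends of its arc.

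For part 2, suppose first that $A_e\ne0$ for some $e$ inside $F$. Let $U$ be the ends of $e$. Then $e\in\Gamma$, so the expectation in (4.2) is positive.

Now suppose that all $A_e$ vanish. The sum of $a$ over the $\frac12$-variables is odd, so its sum over some $E_v$ is odd. Take $U=\{v\}$ and choose $\eta$ uniformly. Then $R_v\in\frac12+\mathbb Z$ has mean zero, so it is positive with positive probability. Conditioned on this event, the other $R_u$ still have mean zero by independence, and $R$ has mean zero by (4.1). Some outcome therefore has $\langle a,q-p\rangle>0$. ∎

*Proof of the lower bounds in Theorem 4.2.* We show by induction that every position of level at most $\kappa T-2r$ lies in $P^{(r)}$. The case $r=0$ was noted above. For GC, the step follows from Lemmas 3.1 and 4.3(2). For $\mathrm{LS}_0$, Lemma 4.3(1) and the separating hyperplane theorem put $p$ in the convex hull of those members of $\mathcal Q$ that are 0-1 in any prescribed variable. Applying the conclusion to the all-$\frac12$ point finishes the proof. ∎

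## 5 Separating GC and $\mathrm{LS}_0$ Ranks

We now let the arcs carry vectors. Each node selects one of four subspaces to contain its net outflow. All four lie in a common hyperplane, which $\mathrm{LS}_0$ finds by case analysis and GC can only approach gradually.

### 5.1 A hyperplane that is hard to approximate

Fix $\sigma\in\{0,1\}^m$. Let $J$ be a set of coordinates named $y_0,\dots,y_m,z_0,\dots,z_{2m}$. Let $B\subset\mathbb Z^J$ consist of the coefficient vectors of the forms $y_i-y_{i-1}$ for $1\le i\le m$, and of
$$d_0=z_0-y_0,\qquad d_i=\begin{cases}2z_i-z_{i-1}-\sigma_iy_i&1\le i\le m,\\ 2z_i-z_{i-1}&m<i\le2m.\end{cases}$$
Splitting each of the two lists by the parity of $i$ partitions $B$ into classes $B_0,\dots,B_3$. The vectors within a class have disjoint supports.

Write $\circ$ for the coordinate $y_0$, write $*$ for $z_{2m}$, and let $\mathbf 1_*$ be the unit vector at $*$. Setting all the forms to zero determines every coordinate from $y_0$. Thus $B^\perp$ is spanned by one vector $c$, which we may take to be strictly positive. Define
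$$D(A)=\sum_{b\in B}|\langle A,b\rangle| .$$

**Lemma 5.1.** There is a constant $0<\delta\le\frac18$ such that, for all large $m$, some $\sigma$ has the following property. Every $A\in\mathbb Z^J$ with $|A_\circ|\le2^{\delta m}$ satisfies
$$D(A)\ge|A_*|\qquad\text{and}\qquad D(A)\ge\delta\min(|A_\circ|,m).$$
In particular, such an $A$ with $D(A)=0$ is zero.

*Proof.* Write $y_i,z_i$ for the entries of $A$, and let $D_y=\sum_i|y_i-y_{i-1}|$. Then $|y_i|\le|y_0|+D_y$, and by induction
$$|z_i|\le|y_0|+D_y+\sum_{j\le i}|d_j|\qquad(i\le m).$$
For $i>m$ we have $|z_i|\le|z_{i-1}|/2+|d_i|$. Hence $|z_{2m}|\le2^{-m}|y_0|+D(A)$. The first inequality follows by integrality.

Call $\sigma$ *bad* if some integer $A$ has $m\le y_0\le2^{\delta m}$ and $D(A)\le2\delta m$. For such an $A$, record $y_0$, $z_m$, the differences $y_i-y_{i-1}$, and $d_0,\dots,d_m$. The last $2m+1$ of these integers have absolute sum at most $2\delta m$, and $|z_m|\le2^{\delta m}+2\delta m$. There are therefore $2^{O(\delta\log(1/\delta))m}$ possible records, which is at most $2^{m/4}$ for small $\delta$.

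A record determines every $y_i$ and the value of
$$\sum_{i=1}^m\sigma_i2^{i-1}y_i=2^mz_m-z_0-\sum_{i=1}^m2^{i-1}d_i .$$
All $y_i$ lie in $[\frac34y_0,\frac54y_0]$, so the positive weights $2^{i-1}y_i$ more than double when $i$ increases by two. The record and the odd-indexed bits of $\sigma$ thus determine the even-indexed bits. At most $2^{m/4+\lceil m/2\rceil}<2^m$ strings are bad.

Take a string that is not bad. The second inequality then holds when $|y_0|\ge m$. When $0<|y_0|<m$, put $j=\lceil m/|y_0|\rceil\le2m/|y_0|$. Then $D(jA)>2\delta m$, so $D(A)\ge\delta|y_0|$. ∎

### 5.2 The formula

Fix this $\sigma$ and take $T=2m^2$. For each arc $e$ of $\hat X$ and each $j\in J$, introduce a *group* of $36$ variables. Let $f_{e,j}$ be their sum minus $18$, so that $f_e$ is a vector indexed by $J$. Put
$$\rho_v=\partial f(v)-[v=t_0]\mathbf 1_* .$$
Each node also has two *selector* variables, encoding a number in $\{0,1,2,3\}$.

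**Definition 5.2.** The formula $\Psi_m$ asserts, for every $v$ and $s$, that $\rho_v\in\operatorname{span}B_s$ if the selectors of $v$ encode $s$.

The supports in $B_s$ are disjoint, so its span is defined by at most $|J|$ equations, each in at most two coordinates. For each equation, we exclude every assignment to the two selectors and the relevant groups that selects $s$ and violates the equation. The clauses have width at most $k=2+144\Delta$. There are $N=\Theta(m^3)$ variables and $O(N)$ clauses.

**Theorem 5.3.** $\Psi_m$ has $\mathrm{LS}_0$-rank at most $k+2$ and GC-rank $\Omega(m^2)$.

*Proof of the upper bound.* By Fact 2.2, a point of $P^{(k)}$ whose selectors at $v$ encode $s$ satisfies each equation defining $\operatorname{span}B_s$. It therefore has $\langle c,\rho_v\rangle=0$. Every point of $P^{(k+2)}$ is a convex combination of points of $P^{(k)}$ with 0-1 selectors at $v$. So $\langle c,\rho_v\rangle=0$ holds on $P^{(k+2)}$ for every $v$. But $\sum_v\rho_v=-\mathbf 1_*$ and $c_*>0$. ∎

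In this section, a *position* for $(S,F,t)$ is a half-integral point with the following properties.

- (a) The $\frac12$-variables are exactly the selectors of nodes in $F$ and the variables of arcs inside $F$.
- (b) Every node outside $F$ satisfies its constraints.
- (c) $\rho_t=-\mathbf 1_*$, and $\rho_v=0$ for the other $v\in F$.

Again the all-$\frac12$ point is a position of level $0$. Given $a\in\mathbb Z^N$, let $A_{e,j}$ be the sum of $a$ over the group $(e,j)$. For a position $p$, let $h(p)$ be the maximum of $|A_{e,\circ}|$ over the arcs inside $F$.

**Lemma 5.4.** Let $a\in\mathbb Z^N$, and let $p$ be a position of level $\ell\le\kappa T-2$ with $h(p)\le2^{\delta m}$.

1. Some position $q$ of level at most $\ell+2$ has $\langle a,q-p\rangle\ge\frac{\delta}{36}\min(h(p),m)$.
2. If $\langle a,p\rangle\notin\mathbb Z$, some position $q$ of level at most $\ell+2$ has $\langle a,q-p\rangle>0$.

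*Proof.* Apply the Escape Lemma with $w_e=D(A_e)$ and a set $U$ chosen below. Send $\mathbf 1_*$ along $\pi$. Pick $s\in\{0,1,2,3\}$ uniformly, and add to each $e\in\Gamma$ the flow
$$8\sum_{b\in B_s}\operatorname{sgn}\langle A_e,b\rangle\, b,$$
where $\operatorname{sgn}0=0$. All new flow entries have absolute value at most $17$.

On each arc inside $F$ but not inside $F'$, give every group independent uniformly random 0-1 values realizing its flow. Set the selectors of all nodes in $F\setminus F'$ to $s$. There is one exception: if $w(\Gamma)=0$, the added flows vanish, and we choose these selectors independently and uniformly instead.

Every $v\in F\setminus F'$ now has $\rho_v\in\operatorname{span}B_s$, with $\rho_v=0$ in the exceptional case. Nodes outside $F$ are untouched, and no arc of $\Gamma$ meets $F'$. The result $q$ is therefore a position for $(S',F',t')$. Each new selector has mean $\frac12$, so
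$$36\,\mathbb E\langle a,q-p\rangle\ \ge\ 2w(\Gamma)-\sum_{e\in\pi}|A_{e,*}|\ \ge\ 2w(\Gamma)-w(\pi)\ \ge\ w(\Gamma), \tag{5.1}$$
where the middle step uses Lemma 5.1.

For part 1, let $U$ be the ends of an arc attaining $h(p)$. That arc is in $\Gamma$, and Lemma 5.1 bounds its weight from below.

For part 2, choose a $\frac12$-variable with a nonzero coefficient in $a$. Let $U$ consist of its node, or of the ends of its arc. If $w(\Gamma)>0$, then (5.1) suffices.

If $w(\Gamma)=0$, then $\langle a,q-p\rangle$ has nonnegative mean and is a sum of independent contributions from selectors and groups. It is enough to find one nonconstant contribution. If the chosen variable is a selector, it supplies one. Otherwise it lies on an arc $e\in\Gamma$ with $D(A_e)=0$, so $A_e=0$. The coefficients in its group then sum to zero and are not all zero, so they are not all equal. The group receives a uniformly random set of $17$, $18$ or $19$ ones, and its contribution is nonconstant. ∎

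*Proof of the lower bound in Theorem 5.3.* Put
$$M=\frac{\delta m}{36},\qquad \varepsilon_r=\frac{\delta}{36}\Bigl(1-\frac1M\Bigr)^r,\qquad r^*=\Bigl\lfloor\tfrac14\min(\kappa T,\ \delta mM)\Bigr\rfloor=\Omega(m^2).$$
For large $m$ and $r\le r^*$ we have $(1-1/M)^r\ge4^{-r/M}\ge2^{-\delta m/2}$, and hence $M/\varepsilon_r\le2^{\delta m}$. Let $\chi_e$ be the indicator vector of the group $(e,\circ)$.

We claim that for $r\le r^*$, every position $p$ of level at most $\kappa T-4r$ satisfies
$$p\pm\varepsilon_r\chi_e\in P^{(r)}\quad\text{for every arc $e$ inside }F. \tag{5.2}$$
Such arcs exist, so (5.2) gives $p\in P^{(r)}$ and proves the theorem.

For $r=0$, each clause at a node of $F$ contains two selectors of value $\frac12$. The other clauses hold by (b) and do not involve $e$.

Assume (5.2) for some $r<r^*$. Fix $a\in\mathbb Z^N$ and let $\beta=\lfloor\max_{x\in P^{(r)}}\langle a,x\rangle\rfloor$. We must show that every position of level at most $\kappa T-4r-4$ satisfies
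$$\langle a,p\rangle+\varepsilon_{r+1}h(p)\le\beta. \tag{5.3}$$

First, (5.3) holds at every level up to $\kappa T-4r$ if $\varepsilon_rh(p)\ge M$. Indeed, by (5.2) the maximum is at least $\langle a,p\rangle+\varepsilon_rh(p)$, which exceeds the left side of (5.3) by at least $1$.

Second, every position $p$ of level at most $\kappa T-4r-2$ has $\langle a,p\rangle\le\beta$. This is clear if $\langle a,p\rangle$ is an integer, and was just shown if $\varepsilon_rh(p)\ge M$. In the remaining case $h(p)\le2^{\delta m}$. Lemma 5.4(2) then gives a point of $P^{(r)}$ whose value is at least the integer $\langle a,p\rangle+\frac12$.

Finally, let $p$ have level at most $\kappa T-4r-4$ and $\varepsilon_rh(p)<M$. Take $q$ from Lemma 5.4(1). By the previous paragraph,
$$\beta\ge\langle a,q\rangle\ge\langle a,p\rangle+\min(\varepsilon_0h(p),M)\ge\langle a,p\rangle+\varepsilon_rh(p).$$
This proves (5.3). ∎

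## 6 Tree-like GC Proofs of Formulas with Large Rank

Let $G$ be a directed graph on $[n]$ whose edges go from smaller to larger vertices. Vertex $i$ has a pair of variables $x_i,x_i'$. The formula $\mathrm{Peb}(G)$ asserts that

1. for each $i$, if $x_j=x_j'$ for all predecessors $j$ of $i$, then $x_i=x_i'$;
2. $x_n\ne x_n'$.

Each violating assignment of each condition is excluded by a clause. If $G$ has in-degree at most $k$, there are at most $2^{k+1}n+2$ clauses, each of width at most $2k+2$.

### 6.1 The upper bound

A *chain* is a sequence of GC cuts, each of which uses only the preceding line, clauses and bounds. Chains are tree-like. The affine forms $U,V,D_s$ below have integer coefficients and constant terms.

**Fact 6.1.** If $\lambda\ge0$ is rational and $V-\lambda U>-1$ throughout the cube, then $V\ge0$ follows from $U\ge0$ and the bounds by one cut.

Indeed, $V-\lambda U$ minus its minimum on the cube is a nonnegative combination of bounds.

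In the next lemma, $Y$ is a number with digits $D_s$. At an integer point, $Y=0$ forces every digit to vanish, and this falsifies a clause. The task is to draw that conclusion while using $Y\ge0$ only once.

**Lemma 6.2.** Let $D_1,\dots,D_q$ be affine forms with $|D_s|\le r_s-1$ on the cube, where $r_s\in\{2,3\}$. Put $Z_0=0$, $Z_s=r_sZ_{s-1}+D_s$ and $Y=Z_q$. Suppose that $C\ge0$ is a clause and that $C+1=\sum_s\nu_sD_s$ for integers $\nu_s$. Then a chain of at most $1+4\sum_s|\nu_s|$ cuts leads from $Y\ge0$ to $Y\ge1$.

*Proof.* Let $R_s=r_{s+1}\cdots r_q$. On the cube,
$$|Y-R_sZ_s|\le\sum_{j>s}(r_j-1)R_j=R_s-1 .$$
Using $D_s=Z_s-r_sZ_{s-1}$, write $-(C+1)$ as a sum of at most $4\sum|\nu_s|$ terms $\pm Z_s$. Let $H_0=0,H_1,\dots$ be the partial sums. Let $K$ be the least integer exceeding all $|H_i|$ on the cube.

We derive the lines $KY+H_i\ge0$ in order. If $H_{i+1}=H_i\pm Z_s$, take $\lambda=1\pm1/(KR_s)\ge0$. On the cube,
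$$(KY+H_{i+1})-\lambda(KY+H_i)=\pm\Bigl(Z_s-\frac{Y}{R_s}-\frac{H_i}{KR_s}\Bigr)>-\frac{R_s-1}{R_s}-\frac1{R_s}=-1,$$
so Fact 6.1 applies. The last line is $KY-C-1\ge0$. Add the clause, divide by $K$ and round. ∎

**Theorem 6.3.** If $G$ has in-degree at most $k<n$, then $\mathrm{Peb}(G)$ has a tree-like GC refutation with $O((k+1)2^kn)$ cuts, in which all coefficients and multipliers have $O(n)$ bits.

*Proof.* Put $\ell_i=x_i-x_i'$, $W_0=0$ and $W_i=3W_{i-1}+\ell_i$. We first give a chain from $W_{i-1}\ge0$ to $W_i\ge0$.

Let $j_1,\dots,j_d$ be the predecessors of $i$, and put $Q=\sum_s2^{d-s}x_{j_s}$. For $0\le\alpha<2^d$ with binary digits $\alpha_1\cdots\alpha_d$, let
$$Y_\alpha=2^d(W_i+1)+Q-\alpha .$$
In the sense of Lemma 6.2, this form has digits $\ell_1,\dots,\ell_{i-1},\ell_i+1$ in radix $3$, followed by the digits $x_{j_s}-\alpha_s$ in radix $2$.

Consider the clause $C\ge0$ excluding the assignment with $x_i=0$, $x_i'=1$ and $x_{j_s}=x'_{j_s}=\alpha_s$ for all $s$. It satisfies
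$$C+1=(\ell_i+1)+\sum_s(-1)^{\alpha_s}\bigl(2(x_{j_s}-\alpha_s)-\ell_{j_s}\bigr).$$
By Lemma 6.2, $O(d+1)$ cuts lead from $Y_\alpha\ge0$ to $Y_\alpha\ge1$. For $\alpha<2^d-1$, the latter is the line $Y_{\alpha+1}\ge0$.

The line $Y_0\ge0$ follows from $W_{i-1}\ge0$ and the bounds. After the last value of $\alpha$ we have $2^dW_i+Q\ge0$. Since $Q<2^d$ on the cube, Fact 6.1 gives $W_i\ge0$.

Having reached $W_n\ge0$, apply Lemma 6.2 to $2W_n+x_n-\alpha$ for $\alpha=0,1$. Use the clause excluding $x_n=x_n'=\alpha$, for which $C+1=(-1)^\alpha(2(x_n-\alpha)-\ell_n)$. This gives $2W_n+x_n\ge2$, and then $W_n\ge1$.

Exchanging primed and unprimed variables preserves the formula, so a second chain derives $-W_n\ge1$. Averaging the two conclusions gives $0\ge1$. Every $R_s$ and $K$ used is $2^{O(n)}$, which bounds the bit lengths. ∎

### 6.2 The lower bound

Consider a game in which vertices are queried one at a time, and an adversary answers "equal" or "unequal." Call $G$ *$r$-evasive* if the adversary has a deterministic strategy that maintains the following through $r$ queries. Some directed path leads from an unqueried vertex to $n$, and a queried vertex was answered "unequal" exactly when it lies on this path.

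The next lemma is a standard parity-substitution argument.

**Lemma 6.4.** If $G$ is $r$-evasive, then $\mathrm{Peb}(G)$ has rank greater than $r$ in GC, $\mathrm{LS}_0$, LS and $\mathrm{LS}_+$.

*Proof.* A point *represents* a play if its unqueried pairs are $(\frac12,\frac12)$ and its queried pairs have 0-1 values that agree with the answers. We show that a point representing a play of $i\le r$ queries lies in $P^{(r-i)}$.

Every such point lies in $P$. A clause meeting an unqueried pair holds by Fact 2.1. The other clauses hold because $n$ is on the path and each queried vertex on the path has a predecessor on it.

Now use downward induction on $i$, and let $p$ represent a play with $i<r$ queries. For each unqueried $j$, the answer that the adversary would give next allows two assignments to pair $j$. These give points $q_j^0,q_j^1\in P^{(r-i-1)}$ with midpoint $p$.

For GC, if $\langle a,p\rangle\notin\mathbb Z$ then $a$ has odd sum on some unqueried pair $j$. The numbers $\langle a,q_j^0-p\rangle$ and $\langle a,q_j^1-p\rangle$ are nonzero and opposite, so Lemma 3.1 applies.

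For $\mathrm{LS}_+$, choose one of the two assignments independently and uniformly for every unqueried pair. The resulting random 0-1 point has mean $p$. Conditioned on a possible value of one variable, its mean is $p$ or some $q_j^b$. Thus every summand of an $\mathrm{LS}_+$ cut for $P^{(r-i-1)}$ has nonnegative expectation, and the cut holds at $p$. This also covers the weaker systems LS and $\mathrm{LS}_0$. ∎

We use the graphs of Erdős, Graham and Szemerédi [7]. The argument with good vertices is from that line of work; see also [1].

**Lemma 6.5.** There are $\Omega(n)$-evasive graphs with $n$ vertices and in-degree $O(\log n)$. There are also $\Omega(n)$-evasive graphs with $O(n\log n)$ vertices and in-degree at most $2$.

*Proof.* For $0\le j\le\lceil\log_2n\rceil$ and each integer $i\ge0$, consider the window $(i2^j,(i+2)2^j]\cap[n]$. Place on it a graph of bounded degree in which any two disjoint sets of size at least $2^j/16$ are joined by an edge. Constant-degree expanders provide such graphs, and cliques serve for small windows.

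Let $G$ be the union, with edges directed upward. It has in-degree $O(\log n)$. In any interval of length $h$, two disjoint sets of size at least $h/8$ are joined by an edge.

Call $v$ *good* for $S\subseteq[n]$ if every interval $I\subseteq[n]$ containing $v$ has $|I\cap S|\le|I|/32$. A good vertex is not in $S$. A minimal cover of the other vertices by violating intervals covers each vertex at most twice. Hence all but at most $64|S|$ vertices are good.

We claim that in $G-S$ a good vertex $u$ reaches at least half of every interval starting at $u$. Use induction on the length $h$, the case $h=1$ being trivial. At least half of the first $\lceil h/2\rceil$ vertices are reached. Among the remaining $\lfloor h/2\rfloor\ge h/3$ vertices, fewer than $h/8$ have no edge from these, and at most $h/32$ are in $S$. Since $h/8+h/32<h/6$, the claim follows.

The symmetric claim holds for intervals ending at a good vertex. If $u<v$ are good, apply the two claims to the two halves of $[u,v]$. An edge joins the resulting sets, so $G-S$ has a path from $u$ to $v$.

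Let $S$ be the queried set. The adversary keeps a path from the largest good vertex to $n$, initially the single vertex $n$. When $i$ is queried, the largest vertex that is good for $S\cup\{i\}$ is also good for $S$. The path can therefore be extended backward to it in $G-S$, which contradicts no earlier answer. The adversary answers according to the extended path. This works as long as fewer than $n/64$ vertices have been queried.

For in-degree two, replace each vertex of in-degree $d$ by a directed path of $\max(d,1)$ vertices, called its block. The $s$-th vertex of a block receives an edge from the last vertex of the block of the $s$-th predecessor. The adversary plays as before, with $S$ the set of blocks containing a queried vertex. It lifts its path to the new graph, starting at the last vertex of the first block. Extensions add vertices only in blocks outside $S$, so earlier answers remain valid. ∎

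Theorem 6.3 and Lemmas 6.4 and 6.5 together prove both parts of Result 3.

## 7 Open Questions

Can a formula of constant width and constant $\mathrm{LS}_0$-rank have linear GC-rank, or is the exponent $2/3$ in Result 2 optimal? Can linear rank and polynomial tree-like GC-size be achieved together at constant width? Can they be achieved for CNFs when the refutation must use coefficients of polynomial magnitude?
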